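# Online Spectral Scheduling with Jobs of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned predictions typically give an online algorithm a good fractional solution, which must then be rounded online. For makespan minimization on $m$ machines, Lattanzi, Lavastida, Moseley and Vassilvitskii showed that this costs only a factor $\operatorname{poly}(\log\log m)$, exponentially less than independent rounding. Their argument uses the graph of jobs and machines. We show that the phenomenon persists when there is no such graph.

In spectral scheduling, each job selects one of several positive semidefinite $m\times m$ matrices of rank at most $r$, and the makespan is the norm of the sum. We give a randomized online algorithm that rounds any fractional solution of makespan $T$. Its error is the matrix Chernoff bound with $\log m$ replaced by $\log(rT\log m)\cdot\log^*m$. For small $T$, this is optimal up to the factor $\log^*m$. Consequences include an online form of the higher-rank Kadison–Singer theorem and an integral scheduling algorithm guided by one predicted weight matrix.

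## 1 Introduction

An online algorithm with predictions often has two parts. The predictions determine a fractional solution, and a rounding procedure turns it into irrevocable decisions. Lattanzi et al. [19] introduced this approach for restricted assignment. Independent rounding would give back nearly all that the predictions gain, so they designed an online procedure that loses $O((\log\log m)^3)$. Li and Xian [21] later obtained the optimal $\Theta(\log\log m/\log\log\log m)$.

We ask how general this exponential improvement is. In *spectral scheduling*, the options of a job are positive semidefinite matrices of norm at most $1$ and rank at most $r$. Diagonal options of rank one give unrelated machines. Diagonal options of rank $r$ give vector scheduling and routing on paths with $r$ edges. General options give the selection problem behind the Kadison–Singer theorem [22]. Here every unit vector acts as a machine, and every job may interact with every other job.

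Define
$$\lambda(T,\ell)=\sqrt{T\ell}+\frac{\ell}{\log(2+\ell/T)}.$$
If the fractional makespan is $T$, independent rounding has error $O(\lambda(T,\log m))$ [24]. For non-commuting options and $T\le\log m$, we know of no published online algorithm that improves on this. Our main result makes the dependence on the dimension doubly logarithmic while keeping the dependence on the rank logarithmic.

**Theorem 1.1 (Theorem 5.1 restated).** *There is a randomized online algorithm that rounds any fractional solution of makespan at most $T$ so that, with probability at least $1-1/m$, the integral and fractional loads differ at all times by $O(\lambda(T,\ell))$ in operator norm. Here $\ell=\log(rT\log m)\cdot\log^*m$.*

Both $\log r$ and $\log\log m$ are necessary, even for diagonal options.

**Theorem 1.2 (Theorem 6.1 restated).** *Let $r\le m$, let $s=\max\{r,\log m\}$ be sufficiently large, and let $T\le s^{1/20}$ be a positive integer. Every randomized online rounding algorithm has error $\Omega(\lambda(T,\log(rT\log m)))$ with probability at least $1/2$ on some instance.*

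We do not remove the remaining factor $\log^*m$. In particular, for unrelated machines with $T=1$, the bound of [21] is sharper by this factor.

Our first consequence concerns Weaver's form of the Kadison–Singer problem.

**Corollary 1.3.** *Let $H_1,H_2,\dots$ be positive semidefinite matrices of rank at most $r$ and norm at most $\epsilon\le1$, with $\sum_tH_t\preceq I_m$. Signs can be chosen online so that, with probability at least $1-1/m$, every signed partial sum has norm*
$$O\Big(\sqrt{\epsilon\log(r\epsilon^{-1}\log m)\log^*m}\Big).$$

To see this, give job $t$ the equally likely options $0$ and $H_t/\epsilon$. Theorem 1.1 gives the bound $O(\sqrt{\epsilon\ell}+\epsilon\ell)$, and no signed sum has norm above $1$.

Our second consequence, proved in Section 3, returns to predictions.

**Corollary 1.4.** *Every spectral scheduling instance has a weight matrix $W$ with the following property. Given the optimal makespan and a prediction $\hat W$ with $\|\hat W-W\|\le1/r$, an online algorithm is $O(\ell/\log\ell)$-competitive with probability at least $1-1/m$, where $\ell=\log(r\log m)\log^*m$.*

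### 1.1 Related Work

Proportional weights come from Agrawal, Zadimoghaddam and Mirrokni [1], and were used as predictions in [19, 21, 13]. The rounding in [19] uses *shattering*, which goes back to Beck [9]. Most jobs are assigned at random, and the rest form small components that are handled greedily. We follow this outline. Doubly logarithmic bounds are also known for i.i.d. graph edges [7] and i.i.d. sparse vectors [3]. Online vector balancing against an oblivious adversary is studied in [5, 17, 4], and online balancing of random matrices in [18].

Offline, the local lemma replaces $m$ by the column sparsity in linear packing problems [20]. Marcus, Spielman and Srivastava [22] proved a dimension-free selection theorem for rank one. Polynomial-time signing algorithms were found recently, for example by Ezeunala and Jiang [14]. Kathuria [16] obtains discrepancy $O(\sqrt{\epsilon\log2r})$ for rank $r$. These algorithms see the whole input, and we do not use them.

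Our proof draws on several known techniques:

- resolvent barriers [8], their powers [2], and their online use [12];
- matrix exponential potentials [25];
- random restriction of matrices with small entries [11];
- the Gaussian shift proof of the dual Sudakov inequality [23];
- induction over length scales with slowly varying cutoffs, as in the theory of random Schrödinger operators [15].

## 2 Preliminaries

### 2.1 Problem Definition and Notation

Job $t$ arrives with a finite list of *options* $Y_{ti}$. These are real positive semidefinite $m\times m$ matrices of rank at most $r$ and norm at most $1$. Complex matrices reduce to real ones by doubling $m$ and $r$.

In the rounding problem, the job also reveals probabilities $x_{ti}$. Its *mean* is $X_t=\sum_ix_{ti}Y_{ti}$, and we are promised that $\sum_tX_t\preceq TI$, where $T\ge1$. The algorithm immediately selects an option $Y_t$. Its *error* is
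$$\max_t\Big\|\sum_{s\le t}(Y_s-X_s)\Big\|.$$

Logarithms are natural. We write $\langle A,B\rangle=\operatorname{tr}AB$. For a symmetric matrix $A$, let $P_\nu(A)$ be the projection onto its eigenspaces with eigenvalue greater than $\nu$. The *range of a job* is the span of the ranges of its options. Standard inequalities are collected in Appendix A.

**Technical assumptions.** The adversary is oblivious, and the algorithm knows $m$, $r$ and $T$. We assume that $m$ exceeds a large absolute constant, since the algorithm can be run with a larger value of $m$. The algorithm uses polynomially many exact linear-algebra operations, including spectral decompositions.

## 3 Fractional Assignments via a Weight Matrix

Given a symmetric matrix $W$, assign job $t$ by the rule
$$x_{ti}(W)\propto\exp(-\langle W,Y_{ti}\rangle).$$
For unit jobs with restricted assignment, this is proportional allocation with machine weights $e^{-W_{ii}}$. The usual entropic duality shows that good weights exist.

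**Lemma 3.1.** *If some fractional solution has makespan at most $T$, then there is a matrix $W$ such that $x(\hat W)$ has makespan at most $2e^2T$ whenever $\|\hat W-W\|\le1/r$.*

*Proof.* For $W\succeq0$, let
$$g(W)=2T\operatorname{tr}W+\sum_t\log\sum_ie^{-\langle W,Y_{ti}\rangle}.$$
The given solution shows that $g(W)\ge T\operatorname{tr}W$, so $g$ has a minimizer $W$. Its gradient there is positive semidefinite, which says that $\sum_{t,i}x_{ti}(W)Y_{ti}\preceq2TI$. Passing to $\hat W$ changes each exponent by at most $1$, and hence each probability by a factor of at most $e^2$. ∎

To obtain Corollary 1.4, scale the optimal makespan to $1$ and discard options of norm above $1$. Then round $x(\hat W)$ by Theorem 1.1.

## 4 Rounding Algorithm Overview

The algorithm is a chain of subroutines. Each one either accepts a job and assigns it, or refuses it and passes it on. All but the last assign accepted jobs at random.

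**Creating a graph.** It is natural to join jobs $s$ and $t$ when $\langle X_s,X_t\rangle$ is not small. This graph has low degree, but the omitted interactions can together have large operator norm. We therefore first pass the jobs through a constant number of barriers. The refused jobs form a *thin* set, which meets every fixed set in few elements. On such a set the omitted interactions have negligible norm. We can then treat non-adjacent jobs as exactly orthogonal.

**Shattering the graph.** Thinness does not imply small components. Moreover, an overloaded direction can be spread over many distant jobs, so it need not be visible in a ball of constant radius. However, a direction that overlaps each job only slightly receives load in small steps. It is therefore much less likely to become overloaded. This gain pays for the volume of the larger ball needed to see it. We use $O(\log^*m)$ scales, and the jobs refused at any one scale form components of size $\operatorname{poly}(rT\log m)$.

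**Leftover jobs.** A greedy rule assigns the refused jobs, separately for each scale. Its error depends only on the dimension of a component. Summing over the scales is the only step that needs the factor $\log^*m$.

## 5 Online Rounding Algorithm & Analysis

**Theorem 5.1.** *There is a randomized online algorithm whose error is $O(\lambda(T,\log(rT\log m)\log^*m))$ with probability at least $1-1/m$.*

### 5.1 Instance Transformation

Let $N=\lceil\log m\rceil$. Replace the options of each job by $N$ independent samples from its distribution, each with weight $1/N$. By Theorem A.1, with probability $1-O(m^{-2})$ all partial sums of means change by $O(\sqrt T)$. Condition on such an outcome, and enlarge $T$ by a constant factor.

If all $N$ options of a job have norm at most $1/\log m$, choose one uniformly. By Theorem A.1, these jobs contribute error $O(\sqrt T)$ with probability $1-O(m^{-2})$. Every remaining job satisfies $Y_{ti}\preceq NX_t$ and $\operatorname{tr}X_t\ge1/(N\log m)$.

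Set
$$L=rT\log m,\qquad \ell=\log L\cdot\log^*m,\qquad \eta=\log\big(1+\sqrt{\ell/T}\big),$$
$$\kappa=2(e^\eta-1)=2\sqrt{\ell/T},\qquad u=C_u\ell/\eta.$$
The constant $C_u$ is chosen after all other constants, and $m$ is large in terms of $C_u$. Then
$$2\kappa T\le u=O(\lambda(T,\ell)),\qquad 1/L\le\kappa\le L,\qquad N\le 2L,\qquad u,\,1/\eta\le L^2.$$
The case $L\ge m$ is treated in Section 5.6. Until then we assume $L<m$, so that the number of remaining jobs is $n\le mTN\log m\le m^3$.

Each subroutine maintains its own two matrices
$$A^\sigma=\sigma\sum_{t\text{ accepted}}(Y_t-X_t)-\kappa\sum_{t\text{ received}}X_t,\qquad\sigma\in\{-1,1\}.\tag{5.1}$$
If both are always at most $aI$, then the error on its accepted jobs is at most $a+\kappa T$.

### 5.2 A Drift Lemma

A *potential* is a convex $C^2$ function $\Phi$ of one matrix $A=A^\sigma$ that is nondecreasing in the semidefinite order. A refusal never increases a potential.

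For a job with mean $X$, put $\bar A=A-(\sigma+\kappa)X$. Call $\Phi$ *tame* at this job if, for every option $Y$, the function $h(z)=\Phi(\bar A+zY)$ is defined on $[-1,1]$ and satisfies $h''\le\eta h'$ there. The *exposure* of $\Phi$ is $\langle\nabla\Phi(\bar A),X\rangle\ge0$.

**Lemma 5.2.** *Let $\Psi$ be a sum of tame potentials with total exposure $D$. If the job is accepted with a uniformly random option, then the increment $Z$ of $\Psi$ satisfies $\mathbb EZ\le0$. Moreover, $\mathbb Ee^{\vartheta Z}\le1$ whenever $\vartheta\ge0$ and $\vartheta D\le L^{-6}$.*

*Proof.* Consider one potential. Convexity gives
$$\Phi(\bar A)-\Phi(A)\le-(\sigma+\kappa)\langle\nabla\Phi(\bar A),X\rangle.$$
Tameness gives $h(1)-h(0)\le e^\eta h'(0)$ and $h(-1)-h(0)\le-e^{-\eta}h'(0)$. The new matrix is $\bar A+\sigma Y$, so the increment is at most
$$(\sigma+\kappa/2)\langle\nabla\Phi(\bar A),Y\rangle-(\sigma+\kappa)\langle\nabla\Phi(\bar A),X\rangle.$$
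The sum of these bounds has mean $-\kappa D/2$. Since $0\preceq Y\preceq NX$, it lies in an interval of length $(1+\kappa)ND$. By Hoeffding's lemma,
$$\mathbb Ee^{\vartheta Z}\le\exp\big(-\vartheta\kappa D/2+\vartheta^2(1+\kappa)^2N^2D^2/8\big)\le1.\qquad∎$$

### 5.3 Thinning the Jobs

> **Algorithm 1 (Barrier).** If $Y\preceq\frac4u(uI-A^\sigma)$ for every option $Y$ and both signs, accept the job with a uniformly random option. Otherwise refuse it.

An accepted job leaves $uI-A^\sigma$ at least $1-4/u$ times its previous value. Hence $A^\sigma\prec uI$ always.

Let $\vartheta=L^{-c_1}$, where the absolute constant $c_1$ is fixed in the next proof. A random subset $F$ of a fixed set of jobs is *$\delta$-thin* if
$$\mathbb E\exp(\vartheta|F\cap S|)\le\exp(\vartheta\delta|S|)\quad\text{for every fixed set }S.$$

**Lemma 5.3.** *On any fixed input, the set $F$ of jobs refused by Algorithm 1 is $1/L$-thin.*

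*Proof.* Fix a set $S$ of input jobs. Put
$$\beta=\lceil4\log_2L\rceil,\qquad\Lambda=L^{-4}\sum_{s\in S}X_s.$$
For a given sign, write $M=uI-A^\sigma$.

*Tame potentials.* For $P,\Lambda'\succeq0$ and an integer $1\le p\le\beta$, consider
$$\operatorname{tr}\big(P^{1/2}(M+\Lambda')^{-1}P^{1/2}\big)^p.\tag{5.2}$$
This is a potential, because the inverse is operator convex and decreasing.

Suppose a job is accepted. For $|z|\le1$ we have $uI-\bar A-zY\succeq M-X-Y\succeq M/2$. Let $R=(uI-\bar A-zY+\Lambda')^{-1}$, $Q=R^{1/2}PR^{1/2}$ and $y=R^{1/2}YR^{1/2}$. Then $\|y\|\le8/u$. Differentiation gives $h'=p\operatorname{tr}Q^py$ and
$$h''=2p\operatorname{tr}Q^py^2+p\sum_{a=1}^{p-1}\operatorname{tr}Q^ayQ^{p-a}y\le p(p+1)\operatorname{tr}Q^py^2\le\frac{8(p+1)}u\,h'.$$
The first inequality is AM–GM in an eigenbasis of $Q$. Since $8(\beta+1)/u\le\eta$, the potential (5.2) is tame.

For each sign, we use the potentials
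$$\varphi_{si}=\operatorname{tr}\Big(\tfrac u2\,Y_{si}^{1/2}(M+\Lambda)^{-1}Y_{si}^{1/2}\Big)^\beta\qquad(s\in S,\ i\le N),$$
$$\psi=\log\frac{\det(M+\Lambda)}{\det M}=\int_0^1\operatorname{tr}\Lambda(M+z\Lambda)^{-1}\,dz.$$
They are nonnegative, and tame at every accepted job. We *freeze* the value of $\varphi_{si}$ the first time it exceeds $1$.

*Paying for refusals.* Call a refused job $t\in S$ *unpaid* if none of its potentials $\varphi_{ti}$ is frozen when it arrives. Take a sign responsible for the refusal.

Every option satisfies $\|Y^{1/2}(M+\Lambda)^{-1}Y^{1/2}\|\le2/u$, while some option satisfies $\|Y^{1/2}M^{-1}Y^{1/2}\|>4/u$. Put $a=X_t^{1/2}M^{-1}X_t^{1/2}$ and $b=X_t^{1/2}(M+\Lambda)^{-1}X_t^{1/2}$. Then
$$a\succeq b,\qquad\|b\|\le2/u,\qquad\operatorname{tr}(a-b)\ge\frac2{uN}.$$
The refusal adds $\kappa X_t$ to $M$. It therefore decreases $\psi$ by
$$\log\frac{\det(I+\kappa a)}{\det(I+\kappa b)}\ge\log\Big(1+\frac{\kappa\operatorname{tr}(a-b)}{1+\kappa\|b\|}\Big)\ge\frac\kappa{2uN}.$$

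Define
$$\Psi=\#\{\text{unpaid jobs so far}\}+\sum_\sigma\Big(\frac{2uN}\kappa\,\psi+\sum_{s,i}\varphi_{si}\Big).$$
Refusals do not increase $\Psi$, and its final value is at least $|F\cap S|$. Its initial value is at most
$$2|S|\,Nr\,(2/\kappa+1)\,L^{-4}\le|S|/L.$$

*Exposure.* Fix a sign and an accepted job, and use the notation above with $z=0$ and $\Lambda'=\Lambda$. Let $x=R^{1/2}XR^{1/2}$. Options have rank at most $r$, so $\operatorname{tr}x\le8r/u$.

For an unfrozen $\varphi_{si}$, the corresponding matrix satisfies $\|Q_{si}\|\le(1-4/u)^{-1}$. Thus $Q_{si}^\beta\preceq e^\eta Q_{si}$. Also
$$\sum_{s,i}Q_{si}=\tfrac12uNL^4\,R^{1/2}\Lambda R^{1/2}\preceq\tfrac12uNL^4I.$$
The unfrozen $\varphi_{si}$ therefore have total exposure at most $4\beta e^\eta NrL^4$, however large $S$ is. The exposure of $\psi$ is at most $\operatorname{tr}X(uI-\bar A)^{-1}\le8r/u$.

The total exposure is $L^{O(1)}$. For a large enough $c_1$, Lemma 5.2 shows that $e^{\vartheta\Psi}$ is a supermartingale, which proves the lemma. ∎

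Now chain $k$ independent copies of Algorithm 1, each receiving the jobs refused by the previous one. Apply Lemma 5.3 conditionally on the input of each copy, and use Jensen's inequality for $z\mapsto z^{1/L}$. By induction, the jobs refused by all $k$ copies form an $L^{-k}$-thin set.

### 5.4 From Thin Sets to Local Instances

Thinness is a statement about counting, but it also controls operator norms.

**Lemma 5.4.** *Let $g_1,\dots,g_n$, with $n\le m^3$, be fixed matrices such that $\|g_t\|_F^2\le\alpha$ and $\|\sum_tg_tg_t^\top\|\le\rho$. If $F$ is $\delta$-thin, then with probability at least $1-m^{-2}$,*
$$\Big\|\sum_{t\in F}g_tg_t^\top\Big\|=O\big(\delta\rho\log m+\alpha\vartheta^{-1}\log^2m\big).$$

*Proof.* By Gaussian concentration, there is $b=O(\sqrt{\alpha\log m})$ such that the symmetric set
$$\mathcal K=\{z:\|g_t^\top z\|\le b\text{ for all }t\}$$
has standard Gaussian measure at least $1/2$. Let $S(z)=\{t:\|g_t^\top z\|\ge2b\}$. By Fubini's theorem and Markov's inequality, with probability at least $1-m^{-2}$ the set $F$ satisfies
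$$\mathbb E_z\exp\big(\vartheta|F\cap S(z)|-\vartheta\delta|S(z)|\big)\le m^2.\tag{5.3}$$
Fix such an $F$, any unit vector $v$, and $a\in(0,\alpha]$. Let $n(a)$ count the jobs $t\in F$ with $\|g_t^\top v\|^2\ge a$.

If $z\in\mathcal K+3bv/\sqrt a$, then $S(z)$ contains all these jobs. Every member of $S(z)$ has $\|g_t^\top v\|^2\ge a/9$, so $|S(z)|\le9\rho/a$. By symmetry of $\mathcal K$, the shifted set has measure at least $\frac12e^{-9b^2/(2a)}$. Hence (5.3) gives
$$n(a)\le\frac{9\delta\rho}a+\frac1\vartheta\Big(\frac{9b^2}{2a}+\log2m^2\Big)=\frac1a\,O\big(\delta\rho+\alpha\vartheta^{-1}\log m\big).$$
Finally, $\sum_{t\in F}\|g_t^\top v\|^2\le\alpha+\int_{\alpha/n}^\alpha n(a)\,da$. ∎

An instance is *$d$-local* if there is a graph on its jobs, of maximum degree at most $d$, in which distinct non-adjacent jobs have orthogonal ranges.

**Lemma 5.5.** *After a constant number of copies of Algorithm 1, with probability $1-O(m^{-2})$ the refused jobs can be converted online into a $d$-local instance, where $d=L^{O(1)}$. It has dimension at most $m^4$ and the same parameters $N,r,T$. A selection with error $e$ in the local instance has error at most $2e+1$ on the original refused jobs.*

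*Proof.* Let $\tau=L^{-c_2}$ for an integer constant $c_2$ chosen below, and let $\delta=\tau^2$. Let $F_1$ and $F_2$ be the sets refused after $2c_2$ and $4c_2$ copies. Then $F_1$ is $\delta$-thin, and so is $F_2$ conditionally on $F_1$.

Put $J_{st}=\langle X_s,X_t\rangle$, and join distinct jobs when $J_{st}\ge\tau$. Since $\sum_sJ_{st}\le rT$, all degrees are at most $d=L/\tau$.

Let $G$ be the block matrix with blocks $G_{st}=X_s^{1/2}X_t^{1/2}$. Then $0\preceq G\preceq TI$ and $\|G_{st}\|_F^2=J_{st}$. Let $G^w$ retain only the blocks of distinct non-adjacent pairs. Bounding $G-G^w$ by its block row sums gives
$$\|G^w\|\le T+1+rT/\sqrt\tau\le3L/\sqrt\tau.$$

*The weak interactions vanish on $F_2$.* There are at most $2m^6$ sets of the form $S=\{s:z<J_{st}<\tau\}$. With probability $1-O(m^{-2})$, each satisfies $|F_1\cap S|\le\delta|S|+9\vartheta^{-1}\log m$. Integrating over $z\in[0,\tau]$ shows that every block column $g_t=G^w[F_1,t]$ satisfies
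$$\|g_t\|_F^2\le\delta rT+9\tau\vartheta^{-1}\log m.$$
Condition on $F_1$, and apply Lemma 5.4 to $F_2$ with $\rho=9L^2/\tau$. This gives $\|G^w[F_1,F_2]\|^2\le\tau L^{O(1)}$, with an exponent independent of $c_2$. Choose $c_2$ so that $\|G^w[F_2,F_2]\|<\xi:=L^{-4}$.

*The conversion.* Restrict all block matrices to $F_2$, and let $G'=G-G^w+\xi I\succ0$. Cholesky factorization produces, online, matrices $V_t$ with $V_s^\top V_t=G'_{st}$.

Using the pseudoinverse, let $C_{ti}=X_t^{-1/2}Y_{ti}X_t^{-1/2}$. Then $0\preceq C_{ti}\preceq NI$, and the mean $\bar C_t$ satisfies $\bar C_t\preceq I$. The new options are
$$Y'_{ti}=\tfrac12V_tC_{ti}V_t^\top.$$
They have rank at most $r$ and norm at most $(1+N\xi)/2\le1$. Their means sum to at most $\frac12\|G'\|I\preceq TI$. Non-adjacent jobs have orthogonal ranges.

For a prefix of a selection, let $D$ be block diagonal with blocks $C_{t,i(t)}-\bar C_t$ on the prefix and zero elsewhere. Then $\|D\|\le N$. By polar decomposition, the original deviation has norm $\|G^{1/2}DG^{1/2}\|$, and the new one has norm $\frac12\|G'^{1/2}DG'^{1/2}\|$. Theorem A.2(a) gives
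$$\|G^{1/2}DG^{1/2}-G'^{1/2}DG'^{1/2}\|\le2N\sqrt{T+1}\sqrt{2\xi}\le1.\qquad∎$$

### 5.5 Shattering a Local Instance

Condition on all earlier randomness, so that the local instance is fixed. We drop the primes from its options.

Let $j_1$ be a large absolute constant, and set
$$j_{k+1}=\min\{\lceil e^{\sqrt{j_k}}\rceil,N\},\qquad\mu_k=(1-2^{-k})u,\qquad\Delta_k=2^{-k}u/10.$$
Let $K$ be the least index with $j_{K+1}=N$. Then $K=O(\log^*m)$ and $2^K=\ell^{o(1)}$. Hence, for $1\le k\le K+1$,
$$u/\Delta_k\le j_k^{0.01},\qquad\Delta_k\ge\max\{4/\eta,\ 2(2+\kappa)\}.\tag{5.4}$$

> **Algorithm 2 (Multiscale filter).** Refuse the job if, for some $1\le k\le K$, some sign and some option $Y$,
> $$\|P_{\mu_k}(A^\sigma)Y^{1/2}\|>1/j_{k+1}.$$
> The least such $k$ is the *class* of the job. Otherwise accept it with a uniformly random option. Abort as soon as some $A^\sigma$ has an eigenvalue above $u$.

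All processes below are stopped upon abort. Before then $\|A^\sigma\|\le2u$, because $A^{1}+A^{-1}\succeq-2\kappa TI\succeq-uI$.

#### 5.5.1 Localizing the Load

We need two comparisons of spectral projections.

**Lemma 5.6.** *Let $A,A'$ be symmetric, let $\|U\|\le1$, and let $\Delta>0$. Then*
$$\|P_{\nu+\Delta}(A')U\|\le\|P_\nu(A)U\|+\|P_{\nu+\Delta}(A')(A'-A)\|/\Delta.\tag{5.5}$$
*If $\|A\|,\|A'\|\le2u$ and $A^iU=A'^iU$ for all $i\le p$, then also*
$$\|P_{\nu+\Delta}(A')U\|\le\|P_\nu(A)U\|+2e^{-p\Delta^2/(32u^2)}.\tag{5.6}$$

*Proof.* For (5.5), split $U$ using $P_\nu(A)$ and its complement, and apply Theorem A.2(b).

For (5.6), use the polynomial
$$\pi(x)=\Pr\Big[\operatorname{Bin}\Big(p,\frac{x+2u}{4u}\Big)\ge p\,\frac{\nu+\Delta/2+2u}{4u}\Big].$$
It has degree at most $p$ and maps $[-2u,2u]$ into $[0,1]$. Let $\zeta=e^{-p\Delta^2/(32u^2)}$. By Hoeffding's inequality, $\pi\le\zeta$ below $\nu$ and $\pi\ge1-\zeta$ above $\nu+\Delta$. Since $\pi(A')U=\pi(A)U$,
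$$\|P_{\nu+\Delta}(A')U\|\le\|\pi(A)U\|+\zeta\le\|P_\nu(A)U\|+2\zeta.\qquad∎$$

Fix $k\le K$. Write $j=j_k$, $\Delta=\Delta_k$ and $\nu_i=\mu_{k-1}+i\Delta$, so that $\nu_{10}=\mu_k$. Also fix a job $c$ and a radius $J\in\{j,8j\}$.

Let $\mathcal E_i$ be the span of the ranges of all jobs within distance $i$ of $c$, with $\mathcal E_{-1}=\{0\}$. For $0\le i\le2J$, *layer* $i$ is $\mathcal E_i\cap\mathcal E_{i-1}^\perp$. Layer $2J+1$ is $\mathcal E_{2J}^\perp$.

By locality, the range of job $t$ lies in layers $i(t)-1$ and $i(t)$, where $i(t)=\min\{\operatorname{dist}(c,t),2J+1\}$. Consequently each $A=A^\sigma$ is block tridiagonal with respect to the layers.

Let $\Omega$ act on layer $i$ as multiplication by
$$\omega_i=\min\{1,\max\{0,2-i/J\}\},$$
and put $B=\Omega A\Omega$. Only jobs within distance $2J$ of $c$ change $B$. These objects are used only in the analysis.

**Lemma 5.7.** *Let $Y$ be an option of the arriving job $t$, and let $U=\Omega Y^{1/2}$.*

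*(a) If $k\ge2$ and $t$ is accepted, then $\|P_{\nu_2}(B)U\|\le j^{-0.8}$.*

*(b) If $\operatorname{dist}(c,t)\le J/2$ and $\|P_{\mu_k}(A)Y^{1/2}\|>1/j_{k+1}$, then $\|P_{\nu_9}(B)U\|\ge1/(2j_{k+1})$.*

*Proof.* (a) Let $p=\lceil j^{0.1}\rceil$ and $\omega=\omega_{i(t)}$. Obtain $\Omega'$ from $\Omega$ by replacing $\omega_i$ with $\omega$ whenever $|i-i(t)|>p+1$. Put $B'=\Omega'A\Omega'$.

Tridiagonality gives $B^iU=B'^iU$ for $i\le p$. Moreover,
$$\|B'-\omega^2A\|\le4u(p+1)/j,\qquad\|U-\omega Y^{1/2}\|\le1/j.$$
Since $\nu_0\ge0$, we have $P_{\nu_0}(\omega^2A)\preceq P_{\nu_0}(A)$. Acceptance at scale $k-1$ then gives $\|P_{\nu_0}(\omega^2A)U\|\le2/j$. Applying (5.6) and then (5.5),
$$\|P_{\nu_2}(B)U\|\le\frac2j+\frac{4u(p+1)}{j\Delta}+2e^{-p\Delta^2/(32u^2)}.$$
By (5.4), this is at most $j^{-0.8}$ when $j_1$ is large.

(b) Here $U=Y^{1/2}$, and $A^iU=B^iU$ for $i\le\lfloor J/2\rfloor$. Apply (5.6) with $\nu=\nu_9$. Its error term is at most $2e^{-j^{0.98}/100}\le1/(2j_{k+1})$. ∎

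#### 5.5.2 A Supermartingale for Each Ball

Put $q=\eta/4$ if $k=1$, and $q=\eta j^{1.5}/4$ otherwise. By (5.4),
$$q\Delta\ge\frac{C_u}{80j_1}\,j\log L.\tag{5.7}$$
Choose a continuous function $\varrho:\mathbb R\to[0,q]$ that equals $\eta/4$ on $(-\infty,\nu_4]$, equals $q$ on $[\nu_5,\nu_6]$, and vanishes on $[\nu_8,\infty)$. Define $f$ by
$$f(-\infty)=0,\qquad f'(x)=\exp\Big(-\int_x^\infty\varrho\Big).$$
Then $f$ is convex, $f''=\varrho f'$, and $0<f'\le1$. Also $f'=1$ on $[\nu_8,\infty)$, and $f(0)\le(4/\eta)e^{-q\Delta}$.

Let $\Phi^\sigma=\operatorname{tr}f(\Omega A^\sigma\Omega)$, with the trace taken on $\mathcal E_{2J}$.

**Lemma 5.8.** *At every accepted job, $\Phi^\sigma$ is tame and has exposure at most $r$.*

*Proof.* The exposure bound follows from $f'\le1$. Fix an option $Y$ and $|z|\le1$, and let $B_z=\Omega(\bar A+zY)\Omega$. Let $w$ be the maximum of $\|P_{\nu_3}(B_z)\Omega Y_{ti}^{1/2}\|$ over all options of the job.

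If $k\ge2$, then (5.5) and Lemma 5.7(a) give $w\le j^{-0.8}+(2+\kappa)w/\Delta$. By (5.4), $w\le2j^{-0.8}$. If $k=1$, use $w\le1$. In both cases $qw^2\le\eta/4$.

Let $x_a$ and $e_a$ be the eigenvalues and eigenvectors of $B_z$, and let $U=\Omega Y^{1/2}$. By Theorem A.2(c),
$$h'=\sum_af'(x_a)\|U^\top e_a\|^2,\qquad h''\le2\sum_{x_a\ge x_b}\frac{f'(x_a)-f'(x_b)}{x_a-x_b}\,(e_b^\top UU^\top e_a)^2.$$
Each divided difference is at most $qf'(x_a)$. If $x_b\le\nu_3$, it is at most $\frac\eta4f'(x_a)$. Indeed, either $x_a\le\nu_4$, so that $\varrho=\eta/4$ between the two points, or $x_a-x_b\ge\Delta\ge4/\eta$. Therefore
$$h''\le2\sum_af'(x_a)\Big(q\|P_{\nu_3}(B_z)UU^\top e_a\|^2+\frac\eta4\|UU^\top e_a\|^2\Big)\le2\Big(qw^2+\frac\eta4\Big)h'\le\eta h'.\qquad∎$$

Define
$$\Psi_{c,J}=L^4(\Phi^1+\Phi^{-1})+\#\{\text{class-}k\text{ jobs so far within distance }J/2\text{ of }c\}.$$

**Lemma 5.9.** *Both $\Psi_{c,J}$ and $\exp(L^{-12}\Psi_{c,J})$ are supermartingales. They change only at jobs within distance $2J$ of $c$. Initially $\Psi_{c,J}\le(d+1)^{-10j}$.*

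*Proof.* Lemmas 5.2 and 5.8 handle accepted jobs.

Consider a refusal that increases the count, and take a sign and an option $Y$ responsible for it. Here $\Omega$ is the identity on the range of the job. Let $\zeta=1/(8L)$, so that $\zeta\le\kappa/N$ and $\zeta\le1/(4j_{k+1})$. The refusal replaces $B$ by $B-\kappa X\preceq B-\zeta Y$. By convexity, $\Phi^\sigma$ decreases by at least
$$\zeta\operatorname{tr}\big(f'(B-\zeta Y)Y\big)\ge\zeta\,\|P_{\nu_8}(B-\zeta Y)Y^{1/2}\|^2.$$
By Lemma 5.7(b) and (5.5), the last norm is at least $1/(2j_{k+1})-\zeta/\Delta\ge\zeta$. The decrease is thus at least $\zeta^3\ge L^{-4}$, which pays for the count. Other refusals cannot increase $\Psi_{c,J}$.

Finally, $\dim\mathcal E_{2J}\le rN(d+1)^{2J}$. The initial value is therefore at most $L^{O(j)}e^{-q\Delta}$. By (5.7), a large enough $C_u$ gives the stated bound. ∎

#### 5.5.3 Small Components

**Lemma 5.10.** *With probability $1-O(m^{-2})$, Algorithm 2 does not abort, and for every $k$ each connected component of the class-$k$ jobs has size at most $L^{16}$.*

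*Proof.* *No abort.* Repeat the construction of $\Phi^\sigma$ with $k=K+1$ and $\Omega=I$, taking the trace on the whole space. The conclusion of Lemma 5.7(a) now follows directly from acceptance at scale $K$, so Lemma 5.8 still applies.

Since $j_{K+1}\ge\log m$, (5.7) shows that the supermartingale $\Phi^1+\Phi^{-1}$ starts below $m^{-2}$. An eigenvalue above $u$ makes it at least $u-\nu_8\ge1$. So an abort has probability at most $m^{-2}$.

*Few refusals per ball.* Apply Markov's inequality to $\exp(L^{-12}\Psi_{c,8j})$, and take a union bound over $c$ and $k$. With probability $1-O(m^{-2})$, every ball of radius $4j_k$ contains at most $1+6L^{12}\log m\le L^{14}$ class-$k$ jobs.

*Few balls per component.* Fix $k$, and write $j=j_k$. Let $c_1,\dots,c_N$ be fixed jobs with pairwise distances greater than $4j$. Each arrival changes at most one of the processes $\Psi_{c_i,j}$, so their product is a supermartingale. If every $c_i$ has class $k$, the product ends at a value of at least $1$. This event therefore has probability at most $(d+1)^{-10jN}$.

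Now link two jobs if their distance is at most $8j+1$. At most $n\big(e(d+1)^{9j}\big)^N$ sets of $N$ jobs are connected by links. By a union bound, with probability $1-O(m^{-2})$ there is, for no $k$, such a set consisting of class-$k$ jobs at pairwise distances greater than $4j$.

In a component of class-$k$ jobs, choose a maximal subset with pairwise distances greater than $4j$. It is connected by links, so it has fewer than $N$ members. The balls of radius $4j$ around these members cover the component. The component thus has at most $NL^{14}\le L^{16}$ jobs. ∎

### 5.6 Rounding the Leftover Jobs

Each class is sent to its own copy of the following rule.

> **Algorithm 3 (Greedy).** Accept every job, choosing an option that minimizes the resulting value of $\operatorname{tr}e^{\eta A^1}+\operatorname{tr}e^{\eta A^{-1}}$.

**Lemma 5.11.** *Suppose the ranges of the received jobs lie in mutually orthogonal subspaces, each of dimension at most $p$. Then Algorithm 3 keeps $A^\sigma\preceq\eta^{-1}\log(2p)\,I$ for both signs.*

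*Proof.* The logarithmic mean is at most the arithmetic mean. Theorem A.2(c) therefore gives
$$h''(z)\le\eta^2\operatorname{tr}e^{\eta(\bar A+zY)}Y^2\le\eta h'(z)$$
for the potential $\operatorname{tr}e^{\eta A}$. By Lemma 5.2, some option does not increase the sum of the two potentials.

This sum splits over the orthogonal subspaces, and a job changes only the term of its own subspace. Each term thus stays below its initial value, which is at most $2p$. ∎

*Proof of Theorem 5.1.* The transformation in Section 5.1 contributes error $O(\sqrt T)$.

If $L\ge m$, run Algorithm 3 on all remaining jobs. By Lemma 5.11 their error is at most $\eta^{-1}\log2m+\kappa T=O(u)$.

Otherwise, use the full chain of subroutines. Each of the constantly many copies of Algorithm 1 contributes error at most $u+\kappa T$. With probability $1-O(m^{-2})$, the conclusions of Lemmas 5.5 and 5.10 hold. Algorithm 2 then contributes at most $u+\kappa T$ in the local instance.

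Within one class, distinct components have orthogonal spans, each of dimension at most $rNL^{16}$. The classes are disjoint. Summing (5.1) over them and using Lemma 5.11 bounds their total error by
$$O(K\log L/\eta)+\kappa T=O(u).$$
Lemma 5.5 transfers these bounds to the original jobs. The total error is $O(u)=O(\lambda(T,\ell))$, and the failure probability is $O(m^{-2})\le1/m$. If the conversion fails or Algorithm 2 aborts, the remaining jobs are assigned arbitrarily. ∎

## 6 Lower Bounds for Online Rounding

The first construction below is a standard random integrality gap. The second uses the replication argument of [19].

**Theorem 6.1.** *Let $r\le m$, let $s=\max\{r,\log m\}$ be sufficiently large, and let $T\le s^{1/20}$ be a positive integer. For every randomized online algorithm, some instance with diagonal options forces error $\Omega(\lambda(T,\log s))$ with probability at least $1/2$.*

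In this range $\log s=\Theta(\log(rT\log m))$. Put
$$b=\lceil s^{1/20}\rceil,\qquad n=Tb\le2s^{0.1},\qquad y=\lceil c\,\lambda(T,\log s)\rceil,$$
where $c>0$ is a small constant. The relative entropy $\mathsf D$ of Bernoulli$((T+y)/n)$ from Bernoulli$(1/b)$ satisfies
$$n\mathsf D\le y\log(1+y/T)+\frac{y^2}{n-T}\le0.05\log s.$$
The standard bound $\Pr[\operatorname{Bin}(n,1/b)=T+y]\ge e^{-n\mathsf D}/(n+1)$ then gives
$$\Pr[\operatorname{Bin}(n,1/b)\ge T+y]\ge s^{-0.2}.\tag{6.1}$$

### 6.1 Dependence on the Rank

Suppose $s=r$. Create $n$ jobs, each with $b$ equally likely options. For each job and each of $r$ coordinates, independently choose one option to put load $1$ on that coordinate. Every coordinate has fractional load $T$.

For any fixed selection of options, the $r$ loads are independent binomial variables. By (6.1), all are below $T+y$ with probability at most $e^{-r^{0.8}}$. There are only $b^n<e^{r^{0.8}}$ selections. So for some instance, every selection has error at least $y$.

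### 6.2 Dependence on the Dimension

Suppose $s=\log m$. Take $p=b\lceil s^{0.4}\rceil$ machines. In each of $n$ rounds, order the machines, split them into consecutive groups of size $b$, and release one unit job spread uniformly over each group. Every machine has fractional load $T$.

First suppose that every ordering sorts the machines by current load, breaking ties by index. Let $N_i(x)$ count the machines with load at least $x$ after round $i$. Machines of equal load are consecutive, so for $x\ge1$,
$$N_{i+1}(x)\ge N_i(x)+\frac{N_i(x-1)-N_i(x)}b-2.$$
By induction, $N_i(x)\ge p\Pr[\operatorname{Bin}(i,1/b)\ge x]-2i$. By (6.1), $N_n(T+y)>0$.

An oblivious adversary instead chooses all orderings uniformly at random. It runs $\lfloor m/p\rfloor$ independent copies one after another, on disjoint machines. Conditionally on the earlier copies, a copy has all its orderings sorted with probability $(p!)^{-n}\ge m^{-1/4}$. Hence some copy forces error $y$ with probability $1-o(1)$. Averaging fixes one instance and proves Theorem 6.1. ∎

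## 7 Conclusion

The exponential advantage of randomized online rounding extends from machines to arbitrary low-rank semidefinite loads, at a logarithmic cost in the rank.

Three questions remain. The first is whether the leftover classes can share one greedy procedure, which would remove the factor $\log^*m$. The second is the optimal error when $T$ is large compared with $r\log m$, where our lower bound does not apply. The third concerns predictions. Lemma 3.1 needs an accurate weight matrix, and we do not know whether large errors can be corrected online, as [19] does for machine weights.

## A Concentration and Matrix Inequalities

**Theorem A.1 (Matrix Freedman [24]).** *Let $Z_1,Z_2,\dots$ be independent symmetric $m\times m$ random matrices with $\mathbb EZ_t=0$, $\|Z_t\|\le a$ and $\|\sum_t\mathbb EZ_t^2\|\le v$. Then*
$$\Pr\Big[\max_t\Big\|\sum_{s\le t}Z_s\Big\|\ge x\Big]\le2m\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

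**Theorem A.2 (see [6] and [10, Chapters V, VII and X]).**

*(a) If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$.*

*(b) (Davis–Kahan.) Let $A,A'$ be symmetric, $E=P_{\nu+\Delta}(A')$ and $F=I-P_\nu(A)$, where $\Delta>0$. Then $\|EF\|\le\|E(A'-A)F\|/\Delta$.*

*(c) Let $f$ be $C^2$, and let $h(z)=\operatorname{tr}f(A+zY)$ for symmetric $A,Y$. If $A+zY$ has eigenvalues $x_a$ and orthonormal eigenvectors $e_a$, then*
$$h'(z)=\operatorname{tr}f'(A+zY)Y,\qquad h''(z)=\sum_{a,b}\frac{f'(x_a)-f'(x_b)}{x_a-x_b}\,(e_a^\top Ye_b)^2,$$
*where the quotient is $f''(x_a)$ if $x_a=x_b$. In particular, $\operatorname{tr}f$ is convex and nondecreasing whenever $f$ is.*
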